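# Oracle-efficient decision lists for multi-group learning at the optimal rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider agnostic multi-group learning, in which one predictor must compete with the best hypothesis on each of many overlapping groups. Decision lists of group–hypothesis rules are among the simplest predictors that can do this. Known algorithms need on the order of $\epsilon^{-3}$ or $\epsilon^{-5/2}$ examples to find such a list, while more complicated predictors can be learned from $\epsilon^{-2}$. We close this gap with efficient algorithms: (i) a deterministic algorithm finds a list of $O(1/\epsilon)$ rules from $\tilde O(d/\epsilon^2)$ examples and $\tilde O(1/\epsilon)$ oracle calls, and (ii) for finite classes, a polynomial-time variant attains the optimal group-dependent rate on all groups of mass at least $(d/n)^{1/3}$. Both rest on a new way of reusing data. The same method gives a leaderboard with error $\tilde O(n^{-1/2})$, and answers $k$ adaptive statistical queries to accuracy $\alpha$ from $\tilde O(\alpha^{-2}+\sqrt k/\alpha)$ examples.

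## 1 Introduction

In multi-group learning [BL20, RY21], a learner is given a hypothesis class $\mathcal H$ and a family $\mathcal G$ of subsets of the input space. It must return one predictor that is nearly as accurate on each $g\in\mathcal G$ as the best hypothesis for $g$. Groups may overlap, so fitting them separately does not define a predictor.

There is a natural algorithm for this problem, called Prepend or ListUpdate [TH22, GKR22]. It searches for a group $g$ on which some hypothesis $h$ beats the current predictor, and puts the rule "if $x\in g$, predict $h(x)$" at the front of a list. Each step lowers the overall risk, so the process ends after $O(1/\epsilon)$ steps. The result is short and deterministic, and every prediction is explained by one rule. Each step takes one call to an optimization oracle.

The weakness of this algorithm is statistical. Every step asks a question that depends on the earlier answers, so the list may overfit the sample used to test it. The standard analysis needs $\tilde O(d/\epsilon^3)$ examples, where $d$ measures the complexity of $\mathcal G$ and $\mathcal H$. Adding noise improves the exponent to $5/2$ [ZHB26]. For general groups, the algorithms known to attain the optimal exponent $2$ return other kinds of predictors [TH22, Oko26].

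The exponents $3$ and $5/2$ also appear in the problem of maintaining a leaderboard on a holdout set [BH15, Har17], and for the same reason. In both problems, a sample must remain reliable through $1/\epsilon$ adaptively chosen improvements. We show that this costs only logarithmic factors.

### 1.1 Summary of Results

Throughout, $\tilde O(\cdot)$ hides polylogarithmic factors, and optimality is up to such factors.

1. **An oracle-efficient decision list at the optimal rate (Theorem 4.3).** A deterministic algorithm uses $\tilde O(d/\epsilon^2)$ examples and $\tilde O(1/\epsilon)$ oracle calls. It returns a list of at most $4/\epsilon$ rules whose mass-weighted excess risk is at most $\epsilon$ on every group. Here $d$ is $\log(|\mathcal G||\mathcal H|)$ or a bound on the VC dimensions. Okoroafor [Oko26] asked whether oracle-efficient learning at this rate is possible with a deterministic predictor represented by members of $\mathcal G$ and $\mathcal H$ alone. The answer is yes.

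2. **Group-dependent rates (Theorem 5.2).** For finite classes, a polynomial-time algorithm uses $n$ examples and returns a list whose conditional excess risk on each group $g$ is
$$\tilde O\left(\sqrt{\frac{d}{nP(g)}}+\frac{(d/n)^{2/3}}{P(g)}\right).$$
This is optimal when $P(g)\ge(d/n)^{1/3}$.

3. **Other uses of the estimator (Corollaries 5.3–5.5).** The argument does not need the proposed improvements to come from a known class. It gives optimal rates for leaderboards, bias bounties and adaptive statistical queries.

| Work | Examples | Predictor | Oracle-efficient |
|---|---|---|---|
| [TH22, GKR22] | $\tilde O(\epsilon^{-3})$ | Decision list | Yes |
| [ZHB26] | $\tilde O(\epsilon^{-5/2})$ | Decision list | No |
| [TH22] | $\tilde O(\epsilon^{-2})$ | Randomized ensemble | No |
| [Oko26] | $\tilde O(\epsilon^{-2})$ | Randomized, or deterministic using an order on $\mathcal X$ and stored inputs | Yes |
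| Theorem 4.3 | $\tilde O(\epsilon^{-2})$ | **Decision list** | **Yes** |

*Table 1: Dependence of the sample size on the mass-weighted error $\epsilon$.*

Our estimator splits the data into a chain of logarithmically many blocks. Estimates are read from the first block, which is allowed to become overfit. Between each pair of consecutive blocks, a *corrector* learns to cancel their disagreement on the questions being asked. We prove that each corrector makes at most one fifth as many updates as the one before it. The last corrector therefore makes none, and the last block is never overfit.

### 1.2 Related Work

Multi-group guarantees were introduced by [BL20] in the online setting and by [RY21] in the batch setting. Besides the works in Table 1, [DH24] obtain decision trees with near-optimal rates for hierarchical groups, and [BDH26] obtain sharp rates through one-inclusion graphs.

Differential privacy allows $k$ adaptive statistical queries to be answered from $\tilde O(\sqrt k/\alpha^2)$ examples [DFH+15a, BNS+16]. The lower bound on large domains is $\Omega(\alpha^{-2}+\sqrt k/\alpha)$ [HU14, SU15; see BNS+16]. Stronger lower bounds hold for mechanisms that must also be accurate on their own sample [LT25]. These do not apply here, because our answers can be far from the pooled empirical mean.

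For leaderboards, [BH15] prove an upper bound of $\tilde O(n^{-1/3})$ and a lower bound of $\Omega(\sqrt{\log k/n})$. The best upper bound we know of is $\tilde O(n^{-2/5})$ [Har17].

Several of our ingredients are standard:

- Union bounds over sparse transcripts come from [BH15, DFH+15b], and checking guesses against a holdout appears in [DFH+15b, RRS+20].
- Each corrector is an additive iterative construction of the kind used in private query release [HR10, GRU12].
- Cancelling a fluctuation with a negative quadratic term is the offset technique [LRS15].
- Section 5 uses the sparse vector technique [DR14] and the monitor argument [BNS+16, FS17].

To our knowledge, the chain of correctors and the recursion between their update counts are new.

## 2 Preliminaries

### 2.1 Notation

Examples $z\in\mathcal Z$ are drawn i.i.d. from an unknown distribution $P$. A *query* is a function $q:\mathcal Z\to[-1,1]$, and $Pq$ denotes its mean. All functions are assumed measurable. We split the data into blocks $U,S_0,\dots,S_L$ of $m$ examples each, and write $P_U,P_0,\dots,P_L$ for their empirical means. Let $D_j:=P_{j-1}-P_j$ and $[N]:=\{1,\dots,N\}$. The parameters $\epsilon,\alpha,\delta$ lie in $(0,1/2]$.

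### 2.2 Multi-Group Learning with Decision Lists

Let $\mathcal Z=\mathcal X\times\mathcal Y$, let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$, and let $\ell:\mathcal Y\times\mathcal Y\to[0,1]$ be a loss. We identify each group with its indicator function. A *rule* is a pair $r=(g,h)\in\mathcal G\times\mathcal H$. A *decision list* is a sequence of rules followed by a fixed default $h_0\in\mathcal H$. It predicts with the first rule whose group contains $x$.

For a predictor $f$ and a rule $r=(g,h)$, define the query
$$q_{f,r}(x,y):=g(x)\big(\ell(f(x),y)-\ell(h(x),y)\big).$$
We call $Pq_{f,r}$ the *gain* of $r$. It equals $P(g)$ times the conditional excess risk of $f$ over $h$ on $g$. It is also exactly the decrease in overall risk when $r$ is prepended to $f$.

The predictor $f$ is *$\epsilon$-optimal* if every rule has gain at most $\epsilon$. The case $\mathcal G=\{\mathcal X\}$ is ordinary agnostic learning. Hence any learner needs $\Omega((d+\log(1/\delta))/\epsilon^2)$ examples in the worst case [AB99].

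### 2.3 Oracle-Efficiency

We use the joint oracle of [GKR22], in the weighted form given by [DHL24].

**Definition 2.1.** Given points $x_i$ and functions $c_i:\{0,1\}\times\mathcal Y\to\mathbb R$, a *$(\mathcal G,\mathcal H)$-oracle* returns a rule maximizing $\sum_i c_i(g(x_i),h(x_i))$. Ties are broken by an arbitrary fixed function of the input.

In particular, one call maximizes $\sum_i\nu_i\,q_{f,r}(z_i)$ over $r$, for any real weights $\nu_i$. For binary labels and zero-one loss, a negative weight is the same as a flipped label.

## 3 Warm-up: A Single Corrector

Corrector $j$ compares the blocks $S_{j-1}$ and $S_j$. It keeps a function $w_j:\mathcal Z\to\mathbb R$, initially zero, and tries to express the difference between the two blocks as a signed reweighting of $U$. Its *residual* on a query is
$$R_jq:=D_jq-P_U(w_jq).$$
Fix a tolerance $\tau>0$. When the corrector finds a query with $R_jq>\tau$, it makes the *update* $w_j\leftarrow w_j+\tau q$.

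**Lemma 3.1.** After $k$ updates, $\;k\tau^2/2\le D_jw_j-\tfrac12P_Uw_j^2$.

*Proof.* The right side starts at zero. An update increases it by $\tau R_jq-\frac{\tau^2}{2}P_Uq^2\ge\tau^2/2$. ∎

Informally, the lemma is useful for the following reason. For a fixed bounded $w$, the fluctuation $D_jw$ has order $\sqrt{Pw^2/m}$. After the quadratic term is subtracted, only $O(1/m)$ remains. If $w$ can be described by $B$ bits, only $O(B/m)$ remains, so the corrector makes $O(B/(m\tau^2))$ updates. When $m$ exceeds $\tau^{-2}$ by a logarithmic factor, those updates can be described by far fewer than $B$ bits. Thus a corrector passes on less information than it receives. The next section iterates this observation.

## 4 Decision Lists at the Optimal Rate

### 4.1 Sparse Sessions

We first describe the kind of adaptivity that the estimator supports.

**Definition 4.1.** A *$(T,K,N)$-session* lasts at most $T$ rounds. In round $t$, an indexed family $Q_t$ of at most $N$ queries is presented, and then a *controller* emits a symbol $a_t\in[N]\cup\{\bot\}$. We require that:

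1. The family $Q_t$, and whether the session has ended, are fixed functions of $a_1,\dots,a_{t-1}$.
2. At most $K$ symbols differ from $\bot$.
3. The symbol $a_t$ is a fixed function of the earlier symbols, the blocks $U$ and $S_0$, and the current functions $w_1,\dots,w_L$.

Randomness that is independent of the data is handled by conditioning on it.

Correctors access $Q_t$ through a routine Search. This is a fixed map that takes the earlier symbols and a signed weighted sample $\nu$, and returns an element of $\pm Q_t$, specified by an index and a sign. A call is *accurate* if its output $q$ satisfies $\nu q\ge\max_{q'\in\pm Q_t}\nu q'-\tau$.

### 4.2 Algorithm

> **Algorithm 1: Chain of correctors**
>
> **Input:** an integer $M\ge1$. Set $\tau=1/M$, $L=\lfloor\log_5M\rfloor+1$, and $w_1=\dots=w_L=0$.
>
> In each round $t$:
> 1. For $j=1,\dots,L$, repeat the following while corrector $j$ has made fewer than $M$ updates in total:
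>    - Let $q=\text{Search}(R_j)$.
>    - If $R_jq>\tau$, set $w_j\leftarrow w_j+\tau q$. Otherwise, move to the next $j$.
> 2. Give the controller the estimate $\widehat Pq:=P_0q-\sum_{j=1}^LP_U(w_jq)$.

**Theorem 4.2.** Consider any $(T,K,N)$-session. Let $\Lambda=\ln(24LNT/\delta)$ and $m\ge160M(K+M)\Lambda$. With probability at least $1-\delta$, both of the following hold:

1. For each $j$, corrector $j$ makes at most $M/5^j$ updates.
2. In every round whose calls to Search are accurate, $|\widehat Pq-Pq|\le(2L+1)\tau$ for all $q\in Q_t$.

Our learner runs Prepend with $\widehat P$ in place of the empirical mean. Both $R_j$ and $\widehat P$ are signed weighted samples, so the oracle can perform every search.

> **Algorithm 2: Prepend with correctors**
>
> Set $T=K=\lceil4/\epsilon\rceil$ and $f=h_0$. Let $M$ be the least positive integer with $(2L+2)/M\le\epsilon/4$, where $L$ depends on $M$ as in Algorithm 1.
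>
> For $t=1,\dots,T$:
> 1. Run one round of Algorithm 1 on $Q_t=\{q_{f,r}:r\in\mathcal G\times\mathcal H\}$. Implement Search with one oracle call per sign, keeping the better result.
> 2. Call the oracle to find a rule $r$ maximizing $\widehat Pq_{f,r}$.
> 3. If $\widehat Pq_{f,r}>\epsilon/2$, prepend $r$ to $f$. Otherwise, exit the loop.
>
> Return $f$.

**Remark.** For infinite classes, we replace each rule returned by the oracle with a canonical rule that agrees with it on one extra block of data. This takes one more oracle call (Appendix C).

**Theorem 4.3.** With probability at least $1-\delta$, Algorithm 2 returns an $\epsilon$-optimal decision list with at most $4/\epsilon$ rules. It uses $O(\epsilon^{-1}\log(1/\epsilon))$ oracle calls and $\mathrm{poly}(n)$ other operations. The following sample sizes suffice.

1. For finite $\mathcal G$ and $\mathcal H$ and any loss in $[0,1]$,
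$$n=O\left(\frac{\log^3(1/\epsilon)}{\epsilon^2}\,\log\frac{|\mathcal G||\mathcal H|}{\epsilon\delta}\right).$$
2. For binary $\mathcal Y$ and classes $\mathcal G,\mathcal H$ of VC dimension at most $d$, where $d\ge1$,
$$n=O\left(\frac{\log^3(1/\epsilon)}{\epsilon^2}\Big(d\log\frac1\epsilon+\log\frac1\delta\Big)\right).$$

**Technical details.** The proofs, in Appendices B and C, have three main steps.

First, the residuals telescope:
$$\widehat Pq=P_Lq+\sum_{j=1}^LR_jq.\tag{1}$$
So the estimate tracks the last block, although the controller never reads that block.

Second, the blocks $S_{j-1}$ and $S_j$ are read only by corrector $j$ and its two neighbors. Given the other blocks, the whole run can be reconstructed from the actions of these three. If $k_j$ counts the updates of corrector $j$, the relevant description length is therefore about $(k_{j-1}+k_j+k_{j+1})\Lambda$. Lemma 3.1 then gives $6k_j\le k_{j-1}+k_{j+1}$, which forces geometric decay.

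Third, every corrector reads $U$, so this block is heavily reused. However, we need $U$ only to lower bound $Pw_j^2$ up to a constant factor. That weak requirement survives a union bound over the controller's entire transcript.

## 5 Other Settings

Theorem 4.3 bounds the conditional excess risk on $g$ by $\epsilon/P(g)$. For small groups we would prefer $\epsilon/\sqrt{P(g)}$, which the randomized predictor of [TH22] achieves. To get it, we must accept smaller gains and hence make more updates. We therefore give a version of the estimator that adapts to the variance of the queries and pays $\sqrt K$ in place of $K$.

An analyst adaptively asks at most $T$ *threshold queries* $(q_t,\theta_t)$, and sees only the answers "above" or "below". The session ends after at most $K\le T$ answers of "above". An answer is *$\zeta$-correct* if "above" implies $Pq_t\ge\theta_t-\zeta$ and "below" implies $Pq_t\le\theta_t+\zeta$.

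Let $c(u)$ be $u$ clipped to $[-8,8]$. In this section, redefine
$$R_jq:=D_jq-P_U\big(c(w_j)q\big),\qquad\widehat Pq:=P_0q-\sum_{j=1}^LP_U\big(c(w_j)q\big).$$
Identity (1) still holds.

> **Algorithm 3: Chain of correctors with noisy tests**
>
> **Input:** $\tau,v\in(0,1]$. Set $L=\lfloor\log_5K\rfloor+1$, $\Lambda=\ln(24LT/\delta)$, $\eta=\tau/v$, $b=\tau/(2\Lambda)$, and $w_1=\dots=w_L=0$.
>
> The procedure Test$(s)$ draws a fresh $Y\sim\mathrm{Lap}(b)$ and passes if $s+Y\ge Y_0$. All tests share $Y_0\sim\mathrm{Lap}(b/2)$, which is redrawn after each pass.
>
> On query $(q,\theta)$:
> 1. For $j=1,\dots,L$, repeat the following while corrector $j$ has made fewer than $K$ updates in total:
>    - If Test$(R_jq-2\tau)$ passes, set $w_j\leftarrow w_j+\eta q$.
>    - Otherwise, if Test$(-R_jq-2\tau)$ passes, set $w_j\leftarrow w_j-\eta q$.
>    - Otherwise, move to the next $j$.
> 2. Answer "above" if Test$(\widehat Pq-\theta)$ passes, and "below" if not.

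Call a run *admissible* if all its queries satisfy $Pq^2\le v$ and $P_Uq^2\le v$. For $v=1$, every run is admissible.

**Theorem 5.1.** Let $B=\lceil6L/\delta\rceil$, and suppose that
$$m\ge\frac{320\,v\Lambda}{\tau^2}\qquad\text{and}\qquad m\ge\frac{1536\,L\Lambda\sqrt{LK\ln(mB)}}{\tau}.$$
With probability at least $1-\delta$, either the run of Algorithm 3 is inadmissible or all its answers are $(3L+2)\tau$-correct.

Running one copy of Algorithm 3 for each scale of group mass gives the group-dependent rate.

**Theorem 5.2.** Let $\mathcal G$ and $\mathcal H$ be finite, and let $d=\ln(2|\mathcal G||\mathcal H|)$. There is a randomized algorithm that uses $n=d\,\epsilon^{-2}\,\mathrm{polylog}(d/(\epsilon\delta))$ examples and time $\mathrm{poly}(n,|\mathcal G|,|\mathcal H|)$. With probability at least $1-\delta$, it returns a decision list $f$ with $O(\epsilon^{-4/3})$ rules such that
$$Pq_{f,(g,h)}\le\epsilon\sqrt{P(g)}+\epsilon^{4/3}\qquad\text{for all }g\in\mathcal G,\ h\in\mathcal H.$$

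The two estimators also apply when an outside party chooses the queries.

**Corollary 5.3 (Leaderboards).** Suppose that $k$ loss functions $q_t:\mathcal Z\to[0,1]$ are submitted adaptively. A deterministic polynomial-time mechanism publishes a value $b_t$ after each one so that, with probability at least $1-\delta$,
$$\max_{t\le k}\Big|b_t-\min_{s\le t}Pq_s\Big|\le\epsilon.$$
It uses $O\big(\epsilon^{-2}\log^3(1/\epsilon)\log(k/(\epsilon\delta))\big)$ examples.

**Corollary 5.4 (Bias bounties).** Suppose that $k$ arbitrary rules are submitted adaptively, and accepted rules are prepended to the current predictor. With the sample size of Corollary 5.3, there is a deterministic mechanism that, with probability at least $1-\delta$, accepts every submission of gain at least $\epsilon$ and rejects every submission of gain at most $\epsilon/2$.

The corresponding bound in [GKR22] scales as $\epsilon^{-3}$.

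**Corollary 5.5 (Adaptive statistical queries).** A polynomial-time mechanism answers $k$ adaptive queries $q_t:\mathcal Z\to[0,1]$ to accuracy $\alpha$, with probability at least $1-\delta$, from
$$\left(\frac1{\alpha^2}+\frac{\sqrt k}{\alpha}\right)\mathrm{polylog}\frac{k}{\alpha\delta}$$
examples.

The proofs for this section are in Appendices D and E.

## 6 Conclusion and Future Work

Decision lists can be learned at the optimal multi-group rate, deterministically and with $\tilde O(1/\epsilon)$ oracle calls. Our group-dependent result is less complete: it enumerates the rules, and it does not match the optimal rate for groups of mass below $(d/n)^{1/3}$. We leave open whether these two restrictions can be removed, and whether the factor $\log^3(1/\epsilon)$ is necessary for efficient algorithms.

## A Basic Tools

**Fact A.1 (Bernstein and Chernoff bounds; see [BLM13]).** Let $\bar X$ be the mean of $m$ independent copies of $X$, and let $x>0$. Each statement below holds with probability at least $1-e^{-x}$.

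1. If $\mathbb EX=0$, $|X|\le a$ and $\mathbb EX^2\le\sigma^2$, then $\bar X\le\sqrt{2\sigma^2x/m}+ax/(3m)$.
2. If $0\le X\le a$, then $\bar X\ge\mathbb EX-\sqrt{2ax\,\mathbb EX/m}\ge\frac12\mathbb EX-ax/m$.

Let $w$ be a fixed function with $|w|\le a$. Pair the examples of $S_{j-1}$ and $S_j$, and apply part 1 to $w(z)-w(z')$. This variable is bounded by $2a$ and has variance at most $2Pw^2$. Since $2\sqrt{st}\le s/4+4t$, with probability at least $1-e^{-x}$,
$$D_jw\le\frac14Pw^2+\Big(4+\frac{2a}3\Big)\frac xm.\tag{2}$$

**Lemma A.2.** Let $u_0\ge0$, let $u_1,\dots,u_L$ be nonnegative integers, and let $u_{L+1}=0$. Suppose that $8u_j\le u_{j-1}+u_j+u_{j+1}+1$ for all $j\in[L]$. Then $u_j\le u_0/5^j$.

*Proof.* We have $6u_j\le u_{j-1}+u_{j+1}$. This is trivial if $u_j=0$, and otherwise follows from $1\le u_j$. Hence $u_{j+1}\le u_j$ implies $5u_j\le u_{j-1}$. Induct downward from $u_{L+1}=0\le u_L$. ∎

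## B Proof of Theorem 4.2

Call the controller *process $0$* and corrector $j$ *process $j$*. An *action* of process $0$ is a symbol other than $\bot$. An action of a corrector is an update. Let $k_j$ be the total number of actions of process $j$, and let $k_{L+1}=0$. On every run, $k_0\le K$. For $j\ge1$, we have $k_j\le M$ and $|w_j|\le\tau k_j\le1$.

### B.1 Replaying a run

Fix a set of at most three processes. Their *record* lists their actions in order. Each letter of the record specifies the process, the round, and either a symbol or a signed query index. The alphabet thus has at most $6NT$ letters.

We assign failure probability $e^{-(|\lambda|+1)\Lambda}$ to each word $\lambda$. Since $e^\Lambda\ge24NT$, these probabilities sum to at most
$$\sum_{s\ge0}(6NT)^se^{-(s+1)\Lambda}\le2e^{-\Lambda}.\tag{3}$$

Fix $j\in[L]$, and let $O_j$ consist of all blocks other than $S_{j-1}$ and $S_j$. Only processes $j-1$, $j$ and $j+1$ read $S_{j-1}$ or $S_j$. When $j=L$, the last of these is absent.

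For a word $\lambda$, define the *replay* as follows. Processes $j-1,j,j+1$ perform the actions listed in $\lambda$, without reading any data. All other processes run as usual. Discard $\lambda$ if it cannot be executed or violates a limit on the number of actions. Otherwise, let $w^\lambda$ be the final value of $w_j$.

The replay has two properties.

- It depends only on $O_j$ and $\lambda$. So, given $O_j$, the function $w^\lambda$ is fixed, while $S_{j-1}$ and $S_j$ are still i.i.d. samples.
- If $\lambda$ is the true record of processes $j-1,j,j+1$, the replay equals the true run. This follows by induction on the steps. The three scripted processes take their true actions. Every other process sees its true data and the true current state, so it does too.

### B.2 Three events

Here $w_j$ denotes the final function of corrector $j$.

**Fluctuations.** Condition on $O_j$, and apply (2) to each $w^\lambda$ with $a=1$ and $x=(|\lambda|+1)\Lambda$. By (3), these bounds hold for all words simultaneously, except with probability $2e^{-\Lambda}$. Taking $\lambda$ to be the true record gives
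$$D_jw_j\le\frac14Pw_j^2+\frac{5(k_{j-1}+k_j+k_{j+1}+1)\Lambda}{m}.\tag{4}$$

**The quadratic term.** The record of processes $0$ and $j$ determines $w_j$ without any data, because the symbols determine the families $Q_t$. A word containing $k$ actions of process $j$ defines a fixed function $w$ with $w^2\le\tau^2k^2$. Apply Fact A.1(2) to $w^2$ on $U$, and use (3). Except with probability $2e^{-\Lambda}$,
$$P_Uw_j^2\ge\frac12Pw_j^2-\frac{\tau^2k_j^2(k_0+k_j+1)\Lambda}{m}.\tag{5}$$

**The last block.** Consider the run in which corrector $L$ is switched off. This run does not read $S_L$, and it presents at most $NT$ queries. By Fact A.1(1), except with probability $2NTe^{-\Lambda}$, all these queries satisfy
$$|P_Lq-Pq|\le\sqrt{\frac{2\Lambda}m}+\frac{2\Lambda}{3m}\le\tau.\tag{6}$$

Over all $j$, the total failure probability is at most $(4L+2NT)e^{-\Lambda}\le\delta$. Assume from now on that (4)–(6) hold.

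### B.3 Decay of the update counts

Substitute (4) and (5) into Lemma 3.1. The terms in $Pw_j^2$ cancel, leaving
$$\frac{k_j\tau^2}{2}\le\frac{5(k_{j-1}+k_j+k_{j+1}+1)\Lambda}{m}+\frac{\tau^2k_j^2(k_0+k_j+1)\Lambda}{2m}.$$
Since $k_j(k_0+k_j+1)\le2M(K+M)$, the last term is at most $k_j\tau^2/4$. Using $\tau=1/M$ and the bound on $m$, we obtain
$$8k_j\le\frac{M}{K+M}\,(k_{j-1}+k_j+k_{j+1}+1).$$
Moreover, $k_0M/(K+M)\le M$. So Lemma A.2 applies with $u_0=M$ and $u_j=k_j$ for $j\ge1$. It gives $k_j\le M/5^j$, which is the first claim.

Since $5^L>M$, we have $k_L=0$. The true run therefore equals the run with corrector $L$ switched off, and (6) holds for every query actually presented.

No corrector reaches its limit of $M$ updates. Hence, in every round, each corrector stops because Search returned a query with residual at most $\tau$. If that call was accurate, then $|R_jq|\le2\tau$ for all $q\in Q_t$. Updates by other correctors do not change $R_j$. Identity (1) now gives $|\widehat Pq-Pq|\le(2L+1)\tau$. ∎

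## C Proof of Theorem 4.3

The parameters satisfy $K\le M=O(\epsilon^{-1}\log(1/\epsilon))$ and $L=O(\log(1/\epsilon))$.

### C.1 Finite classes

Let $E=\mathcal G\times\mathcal H$ and $N=|E|$. The controller emits the index of the prepended rule, or $\bot$ when it exits. The symbols determine $f$ and hence $Q_t$, so this is a $(T,K,N)$-session. Take $m=\lceil320M^2\Lambda\rceil$, and assume the event of Theorem 4.2.

The rest of the argument needs only that every search, including the controller's, comes within $\tau$ of the optimum over $E$. Recall that $(2L+2)\tau\le\epsilon/4$.

Each prepended rule has gain greater than $\epsilon/2-(2L+1)\tau>\epsilon/4$. The risk lies in $[0,1]$, so fewer than $4/\epsilon$ rules are prepended. The algorithm therefore exits at step 3 in some round. In that round, every $r\in E$ satisfies
$$Pq_{f,r}\le\epsilon/2+\tau+(2L+1)\tau\le3\epsilon/4.\tag{7}$$

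The number of searches is at most $\sum_{j\ge1}k_j+(L+1)T\le M/4+(L+1)T$. Only the values of $w_j$ on $U$ need to be stored. The sample size is $(L+2)m$, which has the stated order.

### C.2 VC classes

Draw an extra block $V$ of $m$ examples, and let $N=\lceil(2em/d)^{2d}\rceil$. By Sauer's lemma, the maps $x\mapsto(g(x),h(x))$ form at most $N$ patterns on any $2m$ points. We require $m\ge320M^2\Lambda$. Although $\Lambda$ now depends on $m$, this holds for some
$$m=O\big(M^2(d\log M+\log(1/\delta))\big).$$

For a rule $r=(g,h)$, let $\bar r$ be the oracle's output on the points $x_i$ of $V$ with
$$c_i(s,y)=\mathbf 1\{(s,y)=(g(x_i),h(x_i))\}.$$
Then $\bar r$ has the same pattern on $V$ as $r$, and depends only on that pattern. So $E=\{\bar r:r\in\mathcal G\times\mathcal H\}$ has at most $N$ elements. We replace each rule $r$ returned in Algorithm 2 by $\bar r$. Given $V$, this is a $(T,K,N)$-session over $E$, and Theorem 4.2 applies. The set $E$ is never enumerated.

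It remains to check that the searches are accurate. Let $\beta=\tau/(2L+4)$, and let $\mathrm{Dis}(r,r')$ be the set of inputs on which the patterns of $r$ and $r'$ differ. These sets have at most $N^2$ traces on any $2m$ points. We use the two standard double-sampling bounds [BEHW89], valid for $\beta m\ge8$:

- With probability at least $1-2N^22^{-\beta m/2}$, every such set that misses $V$ has $P$-mass at most $\beta$.
- For any other block, with probability at least $1-N^22^{-\beta m}$, every such set that misses $V$ has empirical mass at most $\beta$ in that block.

Since $2L+4\le6M$, we have $\beta m\ge26\Lambda$. All these statements therefore hold except with probability $(L+4)e^{2\Lambda}2^{-13\Lambda}\le\delta$.

Assume that they hold. The queries $q_{f,r}$ and $q_{f,\bar r}$ differ by at most $2$, and only on $\mathrm{Dis}(r,\bar r)$. The residual $R_j$ puts weight of magnitude at most $1/m$ on each point of three blocks. The estimate $\widehat P$ puts weight $1/m$ on each point of $S_0$, and weight of magnitude at most $L/m$ on each point of $U$. So replacing $r$ by $\bar r$ changes either objective by at most $2\beta\max\{3,L+1\}\le\tau$.

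All searches are thus accurate, and (7) holds on $E$. For an arbitrary rule,
$$Pq_{f,r}\le Pq_{f,\bar r}+2\beta\le\epsilon.$$
Replacing $\delta$ by $\delta/2$ completes the proof. ∎

## D Proof of Theorem 5.1

We follow Appendix B. The new point is that differential privacy, with a constant privacy parameter, replaces the union bound in (5).

### D.1 Privacy

An algorithm $\mathcal A$ is *$(\xi,\delta')$-private* if $\Pr[\mathcal A(S)\in F]\le e^\xi\Pr[\mathcal A(S')\in F]+\delta'$ for all events $F$ and all datasets $S,S'$ that differ in one example. A statistic has *sensitivity* $\Delta$ if it changes by at most $\Delta$ between such datasets.

**Fact D.1 ([DR14, Chapter 3]).**

1. Suppose that Test is applied to adaptively chosen statistics of sensitivity $\Delta$, up to and including its first pass. The sequence of outcomes is $(4\Delta/b,0)$-private.
2. Let $\xi<1$ and $\delta'\le1/2$. An adaptive composition of $J$ algorithms, each $(\xi_0,0)$-private, is $(\xi,\delta')$-private if $\xi_0\le\xi/\big(2\sqrt{2J\ln(1/\delta')}\big)$.
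3. Under adaptive composition of two algorithms, privacy parameters add.
4. Choosing $i$ with probability proportional to $e^{\xi s_i/2}$ is $(\xi,0)$-private if each score $s_i$ has sensitivity $1$.

Fix the analyst's coins. The outcomes of earlier tests then determine all queries and all functions $w_j$. Given these, every tested statistic has sensitivity at most $16L/m$.

The run consists of at most $(L+1)K\le2LK$ segments, each ending at its first pass or at the end of the run. Each segment is $(\xi_0,0)$-private with
$$\xi_0=\frac{128L\Lambda}{m\tau}\le\frac1{12\sqrt{LK\ln(mB)}}.$$
Hence the sequence of all test outcomes is $(1/3,\,1/(mB))$-private.

The next lemma is an instance of the monitor argument [BNS+16, FS17]. We include a proof to fix the constants.

**Lemma D.2.** Suppose that a $(1/3,\,1/(mB))$-private algorithm maps $S\sim P^m$ to a function $\phi:\mathcal Z\to[0,1]$. Let $P_S$ be the empirical mean on $S$, and let $\Gamma=2+12\ln(B+1)$. Each of the inequalities
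$$P_S\phi\le2P\phi+\Gamma/m,\qquad P_S\phi\ge\tfrac12P\phi-\Gamma/m$$
fails with probability at most $1/B$.

*Proof.* Run the algorithm on independent samples $S^1,\dots,S^B$ to obtain $\phi_1,\dots,\phi_B$. Set $s_i=m(P_{S^i}\phi_i-2P\phi_i)$ and $s_0=0$. Choose $I\in\{0,\dots,B\}$ with probability proportional to $e^{s_I/6}$. The whole procedure is $(2/3,\,1/(mB))$-private, and $e^{2/3}\le2$.

Let $z$ be an example of $S^i$. Replacing $z$ in the input by an independent copy makes the output independent of $z$ without changing its distribution. Privacy therefore gives
$$\mathbb E\big[\mathbf 1\{I=i\}\phi_i(z)\big]\le2\,\mathbb E\big[\mathbf 1\{I=i\}P\phi_i\big]+\frac1{mB}.$$
Summing over $z\in S^i$ and $i\in[B]$ yields $\mathbb Es_I\le1$.

Given the scores, the mean of $s_I$ equals $6\ln\sum_ie^{s_i/6}$ minus six times the entropy of $I$. This is at least $\max_is_i-6\ln(B+1)$. Thus $\mathbb E\max_is_i\le\Gamma/2$.

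If $\Pr[s_1>\Gamma]>1/B$, then by independence $\max_is_i>\Gamma$ with probability greater than $1/2$. The maximum is nonnegative, so this contradicts the bound on its mean. This proves the first inequality. For the second, use the scores $m(\frac12P\phi_i-P_{S^i}\phi_i)$ and apply privacy in the other direction. ∎

### D.2 The good event

Step 2 of Algorithm 3 is process $0$, and its actions are the answers "above". Define $k_j$ as before. Then $k_j\le K$ for all $j$, and $|w_j|\le\eta k_j$ for $j\ge1$. Let
$$\rho(u):=|u-c(u)|,\qquad\psi(u):=\tfrac12c(u)^2+8\rho(u).$$
Then $\psi'=c$ is $1$-Lipschitz, $\rho(u)\le|u|$, and $\psi(u)\le8|u|$. In (8) and (9) below, $w_j$ is the final function of corrector $j$.

**Noise.** Each corrector performs at most $2(T+K)\le4T$ tests, so at most $7LT$ noise variables are drawn in all. Except with probability $7LTe^{-\Lambda}$, they all have magnitude at most $\tau/2$. Then Test$(s)$ passes only if $s\ge-\tau$, and fails only if $s\le\tau$.

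**Fluctuations.** Draw the sequences of noise variables in advance, and include them in $O_j$. The record of a process determines the outcomes of all its tests, and hence how many noise variables it consumes. So the replay of Appendix B.1 is again valid, with $N=1$. Apply (2) to $c(w^\lambda)$ with $a=8$, and use (3). For each $j$, except with probability $2e^{-\Lambda}$,
$$D_j\,c(w_j)\le\frac14P\,c(w_j)^2+\frac{10(k_{j-1}+k_j+k_{j+1}+1)\Lambda}{m}.\tag{8}$$

**Comparison with the population.** The functions $\rho(w_j)/(\eta k_j)$ and $\psi(w_j)/(8\eta k_j)$ take values in $[0,1]$, where we set them to zero if $k_j=0$. They are determined by the test outcomes. Apply Lemma D.2 to the first function on $S_{j-1}$ and on $S_j$, and to the second on $U$. For each $j$, except with probability $3/B$,
$$(P_{j-1}+P_j)\rho(w_j)\le4P\rho(w_j)+\frac{2\eta k_j\Gamma}m,\qquad P_U\psi(w_j)\ge\frac12P\psi(w_j)-\frac{8\eta k_j\Gamma}m.\tag{9}$$

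**The last block.** Consider the run in which every test of corrector $L$ is forced to fail. This run is independent of $S_L$. Except with probability $2Te^{-\Lambda}$, each of its queries with $Pq^2\le v$ satisfies
$$|P_Lq-Pq|\le\sqrt{\frac{2v\Lambda}m}+\frac{2\Lambda}{3m}\le\tau.\tag{10}$$

The total failure probability is at most $11LTe^{-\Lambda}+3L/B\le\delta$.

### D.3 Decay and accuracy

Assume that all these events hold and that the run is admissible. Consider the potential
$$\Phi_j(w):=D_jw-P_U\psi(w),\qquad\Phi_j(0)=0.$$
An update adds $\eta q$ for a signed query with $R_jq\ge\tau$. Since $\psi'=c$ is $1$-Lipschitz, it increases $\Phi_j$ by at least
$$\eta R_jq-\tfrac12\eta^2P_Uq^2\ge\eta\tau-\tfrac12\eta^2v=\tfrac12\eta\tau.$$

For an upper bound, note that $D_jw_j\le D_j\,c(w_j)+(P_{j-1}+P_j)\rho(w_j)$. Also, $\frac12P\psi(w_j)=\frac14Pc(w_j)^2+4P\rho(w_j)$. The population terms in (8) and (9) therefore cancel, and
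$$\frac{k_j\eta\tau}2\le\Phi_j(w_j)\le\frac{10(k_{j-1}+k_j+k_{j+1}+1)\Lambda}m+\frac{10\eta k_j\Gamma}m.$$

We have $\Gamma\le14\Lambda$ and $m\ge1536\Lambda/\tau$, so the last term is at most $k_j\eta\tau/4$. Since $\eta\tau=\tau^2/v$ and $m\ge320v\Lambda/\tau^2$,
$$8k_j\le k_{j-1}+k_j+k_{j+1}+1.$$
Lemma A.2 gives $k_j\le K/5^j$. So no corrector reaches its limit. Moreover $k_L=0$, which makes (10) valid for the true queries.

When step 2 is reached, both tests of each corrector have failed at its current $w_j$. Hence $|R_jq|\le3\tau$ for all $j$. By (1) and (10), $|\widehat Pq-Pq|\le(3L+1)\tau$. The final test adds an error of at most $\tau$. ∎

## E Proofs of the Remaining Results

### E.1 Proof of Theorem 5.2

We prove the bound $3\epsilon\sqrt{P(g)}+\frac32\epsilon^{4/3}$. Replacing $\epsilon$ by $\epsilon/3$ gives the theorem.

**Parameters.** A *scale* is a power of two $v\in[\epsilon^{2/3},1]$. There are $J=O(\log(1/\epsilon))$ scales. Set
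$$\epsilon_v=\epsilon\sqrt v,\qquad K_v=\lfloor4/\epsilon_v\rfloor+1,\qquad T=|\mathcal G||\mathcal H|\Big(1+\sum_vK_v\Big).$$
For each scale, create a copy of Algorithm 3 with its own data and noise. Give it parameters $v,K_v,T$ and failure probability $\delta/(2J)$. Choose its tolerance $\tau_v$ so that $(3L+2)\tau_v=\epsilon_v/4$.

We have $v/\tau_v^2=O(L^2\epsilon^{-2})$. Since $\epsilon_v\ge\epsilon^{4/3}$, we also have $\sqrt{K_v}/\tau_v=O(L\epsilon_v^{-3/2})=O(L\epsilon^{-2})$. So a block size $m=d\,\epsilon^{-2}\,\mathrm{polylog}(d/(\epsilon\delta))$ satisfies Theorem 5.1 for every copy.

Draw one more block $V$. Let $v(g)$ be the smallest scale that is at least $\min\{1,\,4P_Vg+\epsilon^{2/3}\}$.

**Algorithm.** Start with $f=h_0$, and scan the rules in a fixed order. For $r=(g,h)$, send the query $(q_{f,r},\,\epsilon_{v(g)}/2)$ to copy $v(g)$. If the answer is "above", prepend $r$ and restart the scan. Stop when a full scan produces no such answer, or when some copy has given $K_v$ of them. At most $T$ queries are asked.

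**Admissibility.** Let $x=\ln(2(J+2)|\mathcal G|/\delta)$. We may take $m$ large enough that $5x/m\le\epsilon^{2/3}$. By Fact A.1, with probability at least $1-\delta/2$, the following hold for all groups and for the block $U$ of every copy:
$$Pg\le2P_Vg+2x/m,\qquad P_Vg\le2Pg+x/m,\qquad P_Ug\le2Pg+x/m.$$
It follows that
$$\max\{Pg,P_Ug\}\le v(g)\le16Pg+4\epsilon^{2/3}.$$
Since $q_{f,r}^2\le g$, the run of every copy is admissible.

**Correctness.** From the viewpoint of one copy, the rest of the algorithm is an analyst whose randomness is independent of that copy's data and noise. By Theorem 5.1 and a union bound, with overall probability at least $1-\delta$, every answer of every copy $v$ is $(\epsilon_v/4)$-correct.

Each rule accepted at scale $v$ then lowers the risk by at least $\epsilon_v/4$, and the risk never increases. So copy $v$ accepts at most $4/\epsilon_v<K_v$ rules. The list has $O(\sum_v1/\epsilon_v)=O(\epsilon^{-4/3})$ rules, and the algorithm ends with a full scan. In that scan, every rule satisfies
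$$Pq_{f,(g,h)}\le\tfrac34\epsilon\sqrt{v(g)}\le3\epsilon\sqrt{P(g)}+\tfrac32\epsilon^{4/3}.\qquad∎$$

### E.2 Proof of Corollary 5.3

Let $K=\lceil1/\epsilon\rceil$, and let $M$ be the least positive integer with $(2L+1)/M\le\epsilon/2$. Run Algorithm 1 with $Q_t=\{q_t\}$ and exact search. Set $b_0=1$. Let $b_t$ be the smaller of $b_{t-1}$ and the point of $\{0,1/K,\dots,1\}$ nearest to $\widehat Pq_t$.

The controller emits $\bot$ if $b_t=b_{t-1}$, and the new value otherwise. This is a $(k,K,K)$-session. By Theorem 4.2, every rounded estimate is within $\epsilon$ of $Pq_t$, so the running minima are within $\epsilon$ of each other. The sample size follows from $K\le M=O(\epsilon^{-1}\log(1/\epsilon))$. ∎

### E.3 Proof of Corollary 5.4

Let $K=\lceil2/\epsilon\rceil$, and let $M$ be the least positive integer with $(2L+1)/M\le\epsilon/5$. For a submitted rule $r$, take $Q_t=\{q_{f,r}\}$, and accept if and only if $\widehat Pq_{f,r}>3\epsilon/4$. End the session after $K$ acceptances.

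This is a $(k,K,1)$-session, so Theorem 4.2 makes every decision correct. Every accepted rule has gain greater than $\epsilon/2$, so the limit of $K$ acceptances is never reached. ∎

### E.4 Proof of Corollary 5.5

Run Algorithm 3 with $v=1$, $K=T=k\lceil\log_2(1/\alpha)\rceil$, and $(3L+2)\tau=\alpha/2$. Answer each query by $\lceil\log_2(1/\alpha)\rceil$ steps of binary search on $[0,1]$.

By Theorem 5.1, $Pq_t$ always lies within $\alpha/2$ of the current search interval. The final interval has length at most $\alpha$, so its midpoint is within $\alpha$ of $Pq_t$. The two conditions on $m$ give the stated sample size. ∎
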